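# Scale-Free Rates for Variational Inequalities with Singular Operators, without Bregman Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for monotone variational inequalities with singular operators rely on a Bregman function that matches the singularities. We show that no such function is needed when the operator describes the cost of sharing resources. Our model has two parts. The first is a nonnegative monotone operator of elasticity at most $E$, given as a black box and not assumed to be a gradient. The second is any number of scalar delay and utility laws, with arbitrary poles and jumps. We give a deterministic method that reaches *relative* gap $\varepsilon$ with $\tilde{\mathcal O}(E/\varepsilon)$ evaluations. The dimension, the size of the costs and the distance to the singularities enter only through logarithms, and the dependence on $\varepsilon$ is optimal up to logarithms. If the black box preserves the coordinatewise order, it need not even be continuous: a number of evaluations polynomial in $1/\varepsilon$ and polylogarithmic in everything else still suffices.

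## 1 Introduction

Equilibria of congested systems solve variational inequalities (VIs) whose operators are far from Lipschitz. Queueing delays have a pole at capacity, logarithmic utilities have one at zero, and polynomial travel times span many orders of magnitude. Moreover, once users affect each other asymmetrically, there is no potential to minimize.

Antonakopoulos, Belmega and Mertikopoulos [2] showed that mirror-prox [17] keeps its $\mathcal O(1/T)$ rate on singular problems, provided that the operator is *Bregman continuous*. Their method learns the constant in this condition, but the user must supply a Bregman function that blows up where the operator does.

This leaves three difficulties. First, the singularities of a black-box operator are unknown. Second, even when they are known, the matching prox step can be as hard as the original problem: in a network of M/M/1 queues, it is itself a minimum-delay routing problem. Third, an unmatched geometry gives useless constants. For example, the operator $B_j(x)=(dx_j)^E$ on the simplex of $\mathbb R^d$ has equilibrium cost $1$ and Lipschitz constant of order $Ed^E$.

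**Our contributions.** We show that nonnegativity of costs can replace the matched geometry.

1. For a positive monotone operator $S$ of elasticity $E$, the equations $x_jS_j(x)=z_j$ can be solved at a linear rate with $\tilde{\mathcal O}(E)$ evaluations (Theorem 1).
2. Using these equations as a proximal step, we reach relative gap $\varepsilon$ with $\tilde{\mathcal O}(E/\varepsilon)$ evaluations (Theorem 2). Scalar laws with arbitrary singularities can be added at only logarithmic cost. This covers multi-commodity M/M/1 networks with asymmetric interactions.
3. For order-preserving operators, we remove all continuity assumptions and keep a polylogarithmic dependence on dimension and magnitude (Theorem 3).
4. We show that the rate $1/\varepsilon$ is optimal, and that Theorem 3 fails without order preservation (Theorem 4).

**Related work.** Bregman continuity was generalized to relative Lipschitzness by Cohen, Sidford and Tian [4] and by Stonyakin et al. [21], and further by Jambulapati and Tian [12]. Rudomanov et al. [19] study $(L_0,L_1)$-Lipschitz operators. All these bounds are polynomial in the constants of a geometry fixed in advance.

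Guarantees that are only logarithmic in the size of the data are called *width-independent*. They are known for positive linear programs [1, 15, 16, 23] and for fair packing [5, 6]. Diakonikolas and Kornowski [7] recently obtained $\tilde{\mathcal O}(1/\varepsilon)$ matrix–vector products for pure packing and covering, with a nearly matching lower bound. Fischer, Räcke and Vöcking [9] bound the convergence of routing dynamics in terms of the elasticity of separable delays. Each of these results concerns a convex program and uses its objective or Lagrangian. What is new here is the black-box operator with no potential, for which we know of no earlier width-independent bound at any polynomial rate in $1/\varepsilon$.

Several of our ingredients are borrowed. The outer step is a weighted form of Eggermont's implicit multiplicative iteration [8], and the price updates adapt the exponential multiplier method [22]. Entropies weighted by prices occur in area convexity [3, 20]. Truncating large gradients follows [1]. The inner analysis combines a potential in the products $x_jS_j$, as in interior-point methods [14], with the Lyapunov argument of Hofbauer and Sandholm [11].

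## 2 Preliminaries

Products, quotients, powers, logarithms and inequalities of vectors are coordinatewise. We write $|z|$ for the $\ell_1$ norm and set $\mathcal Q=(0,5]^d$. We study the VI on the nonnegative orthant with operator

$$A(x)=B(x)+P^\top\ell(Px)-C^\top g(Cx),\tag{2.1}$$

scaled so that the region of interest is the unit cube. The data are as follows.

- $B:\mathcal Q\to[0,\infty)^d$ is monotone, that is, $\langle B(x')-B(x),x'-x\rangle\ge0$. It is accessed only by evaluation.
- $P$ and $C$ are nonnegative matrices with $m$ rows in total, none of them zero. Either may be absent.
- Each *delay law* $\ell_r:(0,\infty)\to[0,\infty]$ is nondecreasing, and each *utility law* $g_k:(0,\infty)\to[0,\infty]$ is nonincreasing.

For a monotone scalar function $f$, let $f[s]$ be the closed interval between its one-sided limits at $s$. Jumps to $+\infty$ thus encode constraints.

**Example 2.1** (Resource sharing). Partition the coordinates into commodities $J_k$, and let $x_j$ be the fraction of its commodity sent on route $j$. Put $(Cx)_k=\sum_{j\in J_k}x_j$, with $g_k=\infty$ on $(0,1)$ and $g_k=0$ elsewhere. This encodes the VI with

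$$\mathcal X=\{x>0:Cx=\mathbf 1\},\qquad c(x)=B(x)+P^\top\ell(Px).$$

For an M/M/1 network, $P_{rj}$ is the demand of the commodity of route $j$ divided by the capacity of link $r$, whenever $j$ uses $r$. The delay law is $\ell_r(s)=1/(1-s)$ for $s<1$ and $\infty$ otherwise. Parallel links with $B=0$ give the running example of [2].

**Example 2.2** (Kullback–Leibler losses). A Poisson inverse problem with counts $n_k$ has $g_k(s)=n_k/s$ and $B=C^\top\mathbf 1$.

Fix a *range parameter* $R\ge\max\{100,d,m\}$ such that the entries of $P$ and $C$ sum to at most $R$, and $B\le R$ on $(0,1/R]^d$. Our bounds are polylogarithmic in $R$, so a crude overestimate suffices. Set

$$\tau=R^{-5},\qquad\Lambda=\log(R/\tau)=6\log R.$$

**Definition 1.** A *test point* consists of $u\in(0,1]^d$, loads $b,a$ with $Pu\le b\le R$ and $0<a\le Cu$, and prices $p_r\in\ell_r[b_r]$, $q_k\in g_k[a_k]$ not exceeding $R$. A point $\bar x>0$ is an *$\varepsilon$-solution* if every test point satisfies

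$$\langle B(u),\bar x-u\rangle+\langle p,P\bar x-b\rangle+\langle q,a-C\bar x\rangle\le\varepsilon\big(\langle B(u),u\rangle+\langle p,b\rangle+\langle q,a\rangle\big)+R^{-2}.\tag{2.2}$$

For $b=Pu$ and $a=Cu$, the left side is $\langle A(u),\bar x-u\rangle$, the quantity in the restricted gap function of [2]. The other choices of $b$ and $a$ control feasibility, as the next lemma shows.

**Lemma 1.** *In Example 2.1, let $\mathcal C_R=\{u\in\mathcal X:\ell(Pu)\le R\}$ and $1/R\le\varepsilon\le1/8$. Suppose that some $u^0\in\mathcal C_R$ has $\langle c(u^0),u^0\rangle\le\varepsilon R$. Let $\hat x\in\mathcal X$ be obtained from an $\varepsilon$-solution by normalizing each commodity. Then*

$$\langle c(u),\hat x-u\rangle\le10\varepsilon\langle c(u),u\rangle+2R^{-2}\qquad\text{for all }u\in\mathcal C_R.$$

*Moreover, $(P\hat x)_r\le1+16\varepsilon$ whenever $\ell_r=\infty$ on $(1,\infty)$.*

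Suppose, for instance, that an M/M/1 network can carry its demand at utilization $1-\varsigma$. Then $R$ need only grow polynomially in $1/\varsigma$, so heavy traffic costs only powers of $\log(1/\varsigma)$. The proof of Lemma 1, like all others, is in the appendix.

## 3 Elasticity

Let $\rho(x,x')=\|\log x-\log x'\|_\infty$ be Thompson's metric. It is generated by the local norm $\|v\|_x=\|v/x\|_\infty$, which does not depend on the operator.

**Definition 2.** A map $B:\mathcal Q\to[0,\infty)^d$ is *$(E,\omega)$-elastic*, where $E\ge1$ and $\omega\ge0$, if

$$B(x')\le e^{E\rho(x,x')+\omega}B(x)\qquad\text{for all }x,x'\in\mathcal Q.$$

It is *$E$-elastic* if this holds with $\omega=0$. It is *order-preserving* if $x\le x'$ implies $B(x)\le B(x')$.

Elasticity limits percentage changes and ignores magnitudes. It is preserved by sums and by rescaling any component. The parameter $\omega$ permits small jumps and is used only for Theorem 3.

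**Example 3.1.** A polynomial map of degree $E$ with nonnegative coefficients is $E$-elastic, however large the coefficients are. In particular, $x\mapsto b+Mx$ is monotone and $1$-elastic if $b$ and $M$ are nonnegative and $M+M^\top\succeq0$. Symmetry of $M$ is not required.

**Example 3.2.** Let $G$ be monotone, $L$-Lipschitz for $\|\cdot\|_\infty$ with $L\ge1$, and valued in $[-1,1]^d$. Then $G+2$ is $5L$-elastic, and the shift does not change the VI on a product of simplices.

From here on, $\tilde{\mathcal O}$ hides powers of $\log(ER/\varepsilon)$.

## 4 The balancing step

In place of a prox-mapping, we solve the *balancing equations*

$$x_jS_j(x)=z_j,\qquad j=1,\dots,d.\tag{4.1}$$

They say that each user spends a prescribed budget $z_j$ at the prices $S(x)$, as in Kelly's model of rate control [13].

**Algorithm 1:** $\mathrm{Balance}(S,z;E,L,\alpha,\delta)$

1. Set $x=\alpha\mathbf 1$ and $\bar\omega=10^{-6}\delta^2/(EL)$.
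2. Repeat $\lceil180EL\log(30/\delta^2)\rceil$ times:
   - Set $\eta=x^{-1/L}/(30E)$ and $\chi=0$.
   - Repeat $\lceil\log_4(1/\bar\omega)\rceil$ times: $\chi\leftarrow\min\{xS(x(1-\eta\chi))/z-1,\ 1\}$.
   - Set $x\leftarrow x(1-\eta\chi)$.
3. Return $x$.

**Theorem 1.** *Let $S$ be monotone and $(E,\omega)$-elastic on $\mathcal Q$. Let $z>0$ and $\alpha,\delta\in(0,1]$, and suppose that*

$$S\ge z/2\ \text{ on }\mathcal Q,\qquad\alpha|S(\alpha\mathbf 1)|\le|z|,\qquad L\ge\log\frac{60|z|}{\alpha\min_jz_j},\qquad\omega\le\bar\omega.$$

*Then Algorithm 1 returns $x\in(0,4]^d$ with $|xS(x)-z|\le\delta|z|$, using $\mathcal O(EL\log^2(EL/\delta))$ evaluations of $S$.*

The proof uses the energy

$$\Phi(x)=\sum_jz_j\,x_j^{-1/L}\,\psi\!\left(\frac{x_jS_j(x)}{z_j}\right),\qquad\psi(v)=\begin{cases}(v-1)^2/2,&0\le v\le2,\\ v-3/2,&v\ge2.\end{cases}\tag{4.2}$$

Each step is proportional to minus the derivative of this energy with respect to the *prices*. By monotonicity, the resulting change of prices cannot increase the energy, so no potential for $S$ is needed.

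The factor $x_j^{-1/L}$ is nearly constant, but it supplies the linear rate. A coordinate that spends almost none of its budget can grow for a long time without changing $\psi$, and this factor records that progress.

## 5 The record-price algorithm

Let $\tilde\ell_r$ and $\tilde g_k$ be the laws with their values clipped to $[\tau,R]$, and set $K=12\Lambda$. We omit row indices in what follows. Each row of $P$ keeps a price $y$. Each row of $C$ keeps a price $\pi$ and its running maximum $U$, the *record*.

At stage $t$, a row responds to a load $s>0$ by solving one of the following scalar problems for $\theta>0$ and a price:

$$\theta-1=\log\frac y{y_{t-1}},\qquad y\in\tilde\ell[s/\theta];\tag{5.1}$$

$$1-\theta=\log\frac\pi{\pi_{t-1}}+K\log\frac{\max\{\pi,U_{t-1}\}}{U_{t-1}},\qquad\pi\in\tilde g[s/\theta].\tag{5.2}$$

The solutions are unique (Lemma C.1). We denote the resulting prices by $Y_t(s)$ and $\Pi_t(s)$. As is customary for scalar proximal maps, we assume that they are computed exactly.

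**Algorithm 2:** record-price method

1. Set $T=\lceil13\Lambda^2/\varepsilon\rceil$, $\delta=1/T$ and $E'=\max\{E,1+\Lambda\}$. Initialize $z_1=\tau\mathbf 1$, $y_0=\tilde\ell(0+)$ and $\pi_0=U_0=\tilde g(\infty)$.
2. For $t=1,\dots,T$:
   - Set $w_t=\tau\mathbf 1+4C^\top U_{t-1}$.
   - Define $S_t(x)=B(x)+P^\top Y_t(Px)-C^\top\Pi_t(Cx)+w_t$.
   - Compute $x_t=\mathrm{Balance}(S_t,z_t;E',3\Lambda,R^{-8},\delta)$.
   - Set $y_t=Y_t(Px_t)$, $\pi_t=\Pi_t(Cx_t)$ and $U_t=\max\{U_{t-1},\pi_t\}$.
   - Let $z_{t+1}$ be $z_tw_t/((1+\delta)S_t(x_t))$, clipped to $[\tau,w_t]$.
3. Return $\bar x=\frac1T\sum_tx_t$.

One evaluation of $S_t$ costs one evaluation of $B$, four matrix–vector products and $m$ scalar problems.

**Theorem 2.** *Let $B$ be monotone and $E$-elastic, and let $\varepsilon\in(0,1]$. For arbitrary delay and utility laws, Algorithm 2 returns an $\varepsilon$-solution after*

$$\mathcal O\!\left(\frac{(E+\Lambda)\Lambda^3}{\varepsilon}\log^2\frac{E\Lambda}\varepsilon\right)=\tilde{\mathcal O}(E/\varepsilon)$$

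*evaluations.*

The weights $w_t$ define an entropic geometry that is learned during the run. Increasing them costs regret of order $\Lambda\langle U_T,Cu\rangle$. This could be ruinous, because different commodities may see their peak prices at different times. The last term of (5.2) makes each new record earn a surplus that cancels this cost.

*Remark 1.* The constant $E$ need not be known. It is used only by Algorithm 1, whose residual can be checked. One can double a guess whenever that check fails or an iterate leaves $[e^{-L},4]^d$, at a constant-factor cost.

Congestion costs usually increase with every flow. In that case, averaging along rays creates the elasticity that we need.

**Theorem 3.** *Let $B:\mathcal Q\to[0,R]^d$ be monotone and order-preserving, with no continuity assumption, and let $\varepsilon\in(0,1]$. For arbitrary delay and utility laws, an $\varepsilon$-solution can be found deterministically with $\varepsilon^{-5}\operatorname{polylog}(R/\varepsilon)$ evaluations of $B$. These can be made in $\varepsilon^{-2}\operatorname{polylog}(R/\varepsilon)$ parallel rounds.*

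For comparison, the classical bound for discontinuous monotone operators is quadratic in their magnitude.

## 6 Lower bounds

Consider Example 2.1 without $P$, and deterministic methods that evaluate $B$ anywhere in $\mathcal Q$ and return $\hat x\in\operatorname{cl}\mathcal X$.

**Theorem 4.**

*(a) Take $n$ commodities with $n+1$ routes each. For every method making $n-1$ evaluations, there are an affine, monotone, order-preserving, $1$-elastic $B$ and a point $u\in\mathcal X$ such that $\langle B(u),\hat x-u\rangle\ge\langle B(u),u\rangle/(6n)$.*

*(b) Take one commodity with $d\ge3$ routes. For every method making $d-2$ evaluations, there are a monotone $B:\mathcal Q\to[0,1]^d$ and a point $u\in\mathcal X$ such that $\langle B(u),\hat x\rangle\ge1/d$ and $\langle B(u),u\rangle=2/d^2$.*

The instances in (a) have $B\ge1$ and admit $R$ polynomial in $n$. By Lemma 1, the dependence on $\varepsilon$ in Theorem 2 is therefore optimal up to logarithms. Part (b) shows that order preservation cannot be dropped from Theorem 3.

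## 7 Concluding remarks

For operators of the form (2.1), the $1/T$ rate holds up to logarithms, in relative terms, and without a Bregman function fitted to the singularities.

These results do not subsume those of [2], which allow general signed operators and noise. Our method evaluates $B$ at flows that do not meet the demands exactly, and it respects capacities only up to a factor $1+\mathcal O(\varepsilon)$. We have not shown that the factor $E$ in Theorem 2 is necessary, and the exponent $5$ in Theorem 3 is not optimized. The main remaining question is whether the utility term in (2.1) can also be a black box.

## A Proof of Lemma 1

Write $V(u)=\langle c(u),u\rangle$. For $u\in\mathcal C_R$, the choices $b=Pu$, $p=\ell(b)$, $a=\mathbf 1$ and any $0\le q\le R$ form a test point. Taking $u=u^0$ and $q=Re_k$ in (2.2) gives

$$R\big(1-(C\bar x)_k\big)\le(1+\varepsilon)V(u^0)+\varepsilon R+R^{-2}\le4\varepsilon R.$$

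Hence $\hat x\le\bar x/(1-4\varepsilon)$. Taking $q=0$ gives $\langle c(u),\bar x\rangle\le(1+\varepsilon)V(u)+R^{-2}$. The first claim follows because $c(u)\ge0$ and $(1+\varepsilon)/(1-4\varepsilon)\le1+10\varepsilon$.

For the second claim, take $u=u^0$ and $q=0$, but change row $r$ to $b_r=\sup\{s:\ell_r(s)\le R\}\in[(Pu^0)_r,1]$ and $p_r=R$. The same calculation gives $(P\bar x)_r\le1+4\varepsilon$. Thus $(P\hat x)_r\le(1+4\varepsilon)/(1-4\varepsilon)\le1+16\varepsilon$. ∎

## B Analysis of the balancing step

The function $\psi$ is convex, with $\psi'(v)=\min\{v-1,1\}\in[-1,1]$. We use the elementary bounds

$$v-\tfrac32\le\psi(v)\le v+\tfrac12,\qquad|v-1|\le\frac{\psi(v)}\delta+\frac\delta2,\qquad|\psi'(v)-\psi'(v')|\le2\Big|\log\frac v{v'}\Big|.\tag{B.1}$$

**Lemma B.1.** *Let $v>0$, $0<\eta\le1/10$ and $L\ge4$. Put $\varphi(\chi)=(1-\eta\chi)^{-1/L}\psi(v(1-\eta\chi))$. Then $\varphi$ is $(1+v)$-Lipschitz on $[-1,1]$, and*

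$$\varphi(\psi'(v))\le\Big(1-\frac\eta{4L}\Big)\psi(v).$$

*Proof.* With $\theta=1-\eta\chi\in[0.9,1.1]$, we have

$$|\varphi'(\chi)|\le\eta\,\theta^{-1/L}\Big(v+\frac{\psi(v\theta)}{L\theta}\Big)\le1+v.$$

Suppose that $v\le2$ and $\chi=v-1$. Then $v(1-\eta\chi)-1=(v-1)(1-\eta v)$, so $\varphi(\chi)=f\psi(v)$ with

$$f=(1-\eta(v-1))^{-1/L}(1-\eta v)^2.$$

- If $v\le1/2$, then $f\le(1+\eta/2)^{-1/L}\le(1-\eta/4)^{1/L}\le1-\eta/(4L)$.
- If $1/2\le v\le1$, then $f\le1-\eta/2$.
- If $1\le v\le2$, the first factor is at most $(1-\eta v)^{-1}$, so $f\le1-\eta$.

If $v\ge2$ and $\chi=1$, convexity and $\psi(1)=0$ give

$$\psi(v(1-\eta))\le\frac{v(1-\eta)-1}{v-1}\,\psi(v)\le(1-\eta)\psi(v).$$

Hence $\varphi(1)\le(1-\eta)^{3/4}\psi(v)\le(1-3\eta/4)\psi(v)$. ∎

*Proof of Theorem 1.* Note that $L\ge\log60>4$. We prove by induction that

$$x\in[e^{-L},4]^d,\qquad\Phi(x)\le5|z|.\tag{B.2}$$

This holds initially, since $e^{-L}\le\alpha\le1$ and $\Phi(\alpha\mathbf 1)\le e(\alpha|S(\alpha\mathbf 1)|+|z|/2)\le5|z|$.

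Assume (B.2), and write $\kappa=x^{-1/L}\in[0.7,e]^d$ and $S=S(x)$. Then $\eta=\kappa/(30E)\le1/(10E)$, so all trial points lie in $\mathcal Q$. By (B.1),

$$\langle x,S\rangle\le\Phi(x)/0.7+\tfrac32|z|\le9|z|.\tag{B.3}$$

*The inner loop.* Let $G(\chi)=\psi'\big(xS(x(1-\eta\chi))/z\big)$ on $[-1,1]^d$. The trial points for $\chi$ and $\chi'$ are at Thompson distance at most $\|\chi-\chi'\|_\infty/(9E)$. Elasticity and (B.1) give

$$\|G(\chi)-G(\chi')\|_\infty\le\tfrac14\|\chi-\chi'\|_\infty+2\omega.$$

The loop therefore ends with $\|\chi-G(\chi)\|_\infty\le\bar\omega+\frac83\omega\le\nu:=4\bar\omega$. Put

$$x^+=x(1-\eta\chi),\qquad S^+=S(x^+),\qquad v=xS^+/z.$$

Then $\|\chi-\psi'(v)\|_\infty\le\nu$. Also $0<S^+\le e^{1/9+\omega}S\le2S$.

*The change of prices.* Let $\Phi'=\sum_jz_j\kappa_j\psi(v_j)$. By convexity of $\psi$,

$$\Phi'-\Phi(x)\le\langle\kappa x\psi'(v),S^+-S\rangle\le\langle\kappa x\chi,S^+-S\rangle+e\nu\langle x,S\rangle.$$

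Since $\kappa x\chi=-30E(x^+-x)$, the first term on the right is nonpositive by monotonicity.

*The change of $x$.* Apply Lemma B.1 to each coordinate. With $\gamma=1/(180EL)\le\min_j\eta_j/(4L)$, we get

$$\Phi(x^+)\le(1-\gamma)\Phi'+e\nu\big(|z|+2\langle x,S\rangle\big).$$

Combining the last two displays with (B.3) yields

$$\Phi(x^+)\le(1-\gamma)\Phi(x)+77\nu|z|\le(1-\gamma)\Phi(x)+\gamma\delta^2|z|/6.\tag{B.4}$$

In particular, $\Phi(x^+)\le5|z|$.

*The range.* If $x_j^+>x_j$, then $\psi'(v_j)<\nu$, so $x_j/2\le v_j<3/2$ and $x_j^+\le3.3$. If $x_j^+<x_j$, then $v_j>1/2$, so $x_j>z_j/(4S_j)$. Monotonicity between $x$ and $\alpha\mathbf 1$, together with positivity, gives

$$\alpha|S|\le\langle x,S\rangle+\alpha|S(\alpha\mathbf 1)|\le10|z|.$$

Hence $x_j^+\ge0.9\,\alpha z_j/(40|z|)\ge e^{-L}$. This completes the induction.

By (B.4), the final point has $\Phi(x)\le\delta^2|z|/3$. The middle bound in (B.1) then gives $|xS(x)-z|\le\Phi(x)/(0.7\delta)+\delta|z|/2\le\delta|z|$. The number of evaluations is the product of the two loop lengths. ∎

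## C Analysis of the record-price algorithm

We allow slightly more generality than Theorem 2 needs. In this appendix, $B$ is monotone and $(E,\omega)$-elastic, with

$$\omega\le\frac{10^{-6}}{3E'\Lambda T^2},\qquad B\le2R\ \text{ on }(0,1/R]^d.\tag{C.1}$$

### C.1 The stages are well defined

**Lemma C.1.** *Problems (5.1) and (5.2) have unique solutions. The response $Y_t$ is nondecreasing, $\Pi_t$ is nonincreasing, and their logarithms are $(1+\Lambda)$-Lipschitz in $\log s$. Moreover, $\Pi_t\le2U_{t-1}$.*

*Proof.* Inductively, $y_{t-1}\in[\tilde\ell(0+),\tilde\ell(\infty)]$ and $\tilde g(\infty)\le\pi_{t-1}\le U_{t-1}\le R$.

The equation in (5.1) makes $y$ a continuous, strictly increasing function of $\theta$, going from $y_{t-1}/e$ to $\infty$. The function $\tilde\ell(s/\theta)$ is nonincreasing in $\theta$ and starts at $\tilde\ell(\infty)\ge y_{t-1}$. So the two cross exactly once.

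Similarly, the equation in (5.2) makes $\pi$ continuous and strictly decreasing in $\theta$, from a value above $\pi_{t-1}$ to $0$. The function $\tilde g(s/\theta)\ge\tau$ is nondecreasing in $\theta$ and starts at $\tilde g(\infty)\le\pi_{t-1}$. Again there is exactly one crossing.

In both cases $\theta\le1+\Lambda$, and the log-price is $1$-Lipschitz in $\theta$. Let $s\le s'$ have solutions $\theta,\theta'$. If $\theta'<\theta$, then $s'/\theta'>s/\theta$, and the two prices contradict the monotonicity of the law. So $\theta\le\theta'$, and monotonicity of the law then gives $s/\theta\le s'/\theta'$. Consequently,

$$0\le\theta'-\theta\le\theta'\log(\theta'/\theta)\le(1+\Lambda)\log(s'/s).$$

Finally, if $\pi>U_{t-1}$, then (5.2) gives $K\log(\pi/U_{t-1})<1$, so $\pi\le2U_{t-1}$. ∎

We can now check the hypotheses of Theorem 1. By Lemma C.1, $S_t$ is monotone and $C^\top\Pi_t\le w_t/2$. Since $w_t$ is nondecreasing in $t$, we have $z_t\le w_t$, and hence $S_t\ge w_t/2\ge z_t/2$.

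Nonnegative matrices do not expand Thompson's metric, and $\log f\mapsto\log(w-f)$ is $1$-Lipschitz for $0<f\le w/2$. Thus $B$, $P^\top Y_t(P\,\cdot)$ and $w_t-C^\top\Pi_t(C\,\cdot)$ are all $(E',\omega)$-elastic, and so is their sum $S_t$.

Finally, $z_t\ge\tau$ and $|z_t|\le|w_t|\le5R^2$. With $\alpha=R^{-8}$, it follows that

$$\alpha|S_t(\alpha\mathbf 1)|\le8R^{-6}\le|z_t|,\qquad\frac{60|z_t|}{\alpha\min_jz_{t,j}}\le300R^{15}\le e^{3\Lambda}.$$

Theorem 1 therefore gives $x_t\le4$ and $|x_tS_t(x_t)-z_t|\le\delta|z_t|$ at every stage.

### C.2 Regret of the flows

Let $F_t=S_t(x_t)-w_t=B(x_t)+P^\top y_t-C^\top\pi_t$.

**Lemma C.2.** *For every $u\in(0,1]^d$,*

$$\sum_{t=1}^T\langle F_t,x_t-u\rangle\le6\Lambda\langle U_T,Cu\rangle+3Td\tau.$$

*Proof.* Put $\hat z=z_tw_t/S_t(x_t)\in(0,2z_t]$, $z'=\hat z/(1+\delta)$ and $v=x_tS_t(x_t)/z_t$. Then $x_tF_t=v(z_t-\hat z)$, and each coordinate of $z_t-\hat z$ is bounded in absolute value by that of $z_t$. So

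$$\langle F_t,x_t\rangle\le|z_t|-|\hat z|+\delta|z_t|=(1+\delta)(|z_t|-|z'|).$$

Also,

$$-F_t=w_t(1-z_t/\hat z)\le w_t\log(\hat z/z_t)\le w_t\big(\log(z'/z_t)+\delta\big).$$

Consider the function $\zeta\mapsto u_jw_{t,j}\log\zeta-(1+\delta)\zeta$. It decreases for $\zeta\ge w_{t,j}$, and raising $\zeta$ to $\tau$ lowers it by at most $2\tau$. We may therefore replace $z'$ by its clipped version $z_{t+1}$:

$$\langle F_t,x_t-u\rangle\le(1+\delta)(|z_t|-|z_{t+1}|)+\Big\langle uw_t,\log\frac{z_{t+1}}{z_t}\Big\rangle+\delta\langle w_t,u\rangle+2d\tau.$$

Since $w_t$ is nondecreasing and $z_t\ge\tau$, summation by parts gives

$$\sum_tw_t\log\frac{z_{t+1}}{z_t}\le w_T\log\frac{z_{T+1}}\tau\le(8\log R)\,w_T.$$

As $\delta T=1$, the total regret is at most $\frac32\Lambda\langle w_T,u\rangle+2(T+1)d\tau$. The claim follows from $w_T\le\tau\mathbf 1+4C^\top U_T$ and $T\ge13\Lambda^2$. ∎

### C.3 Surplus of the prices

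**Lemma C.3.** *Fix a row, with loads $s_1,\dots,s_T$ and mean load $\bar s$. For a row of $P$, if $p\in\tilde\ell[b]$ and $b'\le b$, then*

$$\sum_ty_t(s_t-b')\ge Tp(\bar s-b)-\Lambda pb.$$

*For a row of $C$, if $q\in\tilde g[a]$ and $a'\ge a$, then*

$$\sum_t\pi_t(a'-s_t)\ge Tq(a-\bar s)-13\Lambda^2qa+6\Lambda U_Ta'.$$

*Proof.* We repeatedly use $\xi\log(\xi/\xi')\ge\xi-\xi'$.

For a row of $P$, monotonicity gives $(y_t-p)(s_t-\theta_tb)\ge0$. Hence

$$\sum_t(y_t-p)(s_t-b)\ge b\sum_t(y_t-p)\log\frac{y_t}{y_{t-1}}\ge b\Big(y_T-y_0-p\log\frac{y_T}{y_0}\Big)\ge-\Lambda pb,$$

because $\tau\le y_0\le y_T\le R$. Adding $\sum_ty_t(b-b')\ge0$ proves the first claim.

For a row of $C$, we have $\pi_t=U_t$ whenever $U_t>U_{t-1}$, and $\pi_T\ge\pi_0$. So (5.2) gives

$$\sum_t\pi_t(1-\theta_t)\ge K(U_T-U_0),\qquad\sum_t(1-\theta_t)\le(K+1)\Lambda.\tag{C.2}$$

Monotonicity gives $(\pi_t-q)(\theta_ta-s_t)\ge0$. Using $U_0\le q$ and $K+(K+1)\Lambda\le13\Lambda^2$, we obtain

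$$\sum_t(\pi_t-q)(a-s_t)\ge a\sum_t(\pi_t-q)(1-\theta_t)\ge KU_Ta-13\Lambda^2qa.$$

Next, $\sum_t\pi_t\ge K(U_T-U_0)$ by (C.2), and also $\sum_t\pi_t\ge TU_0\ge KU_0$. Thus $\sum_t\pi_t\ge KU_T/2=6\Lambda U_T$. Adding $(a'-a)$ times this inequality to the previous display proves the second claim. ∎

### C.4 Proof of Theorem 2

Fix a test point. The prices $\tilde p=\max\{p,\tau\}$ and $\tilde q=\max\{q,\tau\}$ lie in $\tilde\ell[b]$ and $\tilde g[a]$, respectively. Decompose

$$\langle F_t,x_t-u\rangle=\langle B(x_t),x_t-u\rangle+\langle y_t,Px_t-Pu\rangle+\langle\pi_t,Cu-Cx_t\rangle.$$

Sum over $t$. Apply Lemma C.2 on the left, and Lemma C.3 with $b'=Pu$ and $a'=Cu$ on the right. The terms $6\Lambda\langle U_T,Cu\rangle$ cancel, leaving

$$\frac1T\sum_t\langle B(x_t),x_t-u\rangle+\langle\tilde p,P\bar x-b\rangle+\langle\tilde q,a-C\bar x\rangle\le\varepsilon\big(\langle\tilde p,b\rangle+\langle\tilde q,a\rangle\big)+3d\tau.$$

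Replacing $\tilde p,\tilde q$ by $p,q$ costs at most $\tau(2|b|+|C\bar x|+|a|)\le\tau(2R^2+5R)$. Therefore

$$\frac1T\sum_t\langle B(x_t),x_t-u\rangle+\langle p,P\bar x-b\rangle+\langle q,a-C\bar x\rangle\le\varepsilon\big(\langle p,b\rangle+\langle q,a\rangle\big)+3R^{-3}.\tag{C.3}$$

By monotonicity, the first term is at least $\langle B(u),\bar x-u\rangle$, which proves (2.2). The evaluation count is $T$ times that of Theorem 1. ∎

## D Proof of Theorem 3

Set

$$E=\frac{5\Lambda}\varepsilon,\qquad\omega=\frac{10^{-6}}{3E\Lambda T^2},\qquad n=\Big\lceil\frac\Lambda\omega\Big\rceil,\qquad\sigma=\frac\varepsilon{4n},$$

so that $E'=E$ and $\omega/\sigma\le E$. Let $\mu_0,\dots,\mu_{2n}$ be probability weights proportional to $e^{-\omega|i-n|}$, and define

$$\tilde B(x)=\tau\mathbf 1+\sum_{i=0}^{2n}\mu_iB(e^{-i\sigma}x).$$

This map is monotone, order-preserving and bounded by $2R$.

The normalizing sum of the weights is at least $2\int_0^ne^{-\omega s}\,ds\ge1/\omega$. Hence $\mu_0R\le\omega e^{-\Lambda}R=\omega\tau$. Since $\mu_i\le e^\omega\mu_{i-1}$, we get

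$$\tilde B(x)\le(1+\omega)\tau\mathbf 1+e^\omega\sum_{i=1}^{2n}\mu_{i-1}B(e^{-i\sigma}x)\le e^\omega\tilde B(e^{-\sigma}x).$$

Given $x,x'\in\mathcal Q$, let $i=\lceil\rho(x,x')/\sigma\rceil$. Then $e^{-i\sigma}x'\le x$, so

$$\tilde B(x')\le e^{i\omega}\tilde B(e^{-i\sigma}x')\le e^{E\rho(x,x')+\omega}\tilde B(x).$$

Thus $\tilde B$ is $(E,\omega)$-elastic and satisfies (C.1). Running Algorithm 2 on $\tilde B$ gives (C.3) with $\tilde B$ in place of $B$.

To return to $B$, let $\lambda\in[e^{-\varepsilon/2},1]$. Nonnegativity and monotonicity give

$$\langle B(\lambda x),x-u\rangle\ge\langle B(\lambda x),x-u/\lambda\rangle\ge\langle B(u),x-u/\lambda\rangle\ge\langle B(u),x-(1+\varepsilon)u\rangle.$$

Averaging with the weights $\mu_i$ yields

$$\langle\tilde B(x),x-u\rangle\ge\langle B(u),x-u\rangle-\varepsilon\langle B(u),u\rangle-d\tau.$$

Substituting in (C.3) proves (2.2), since $3R^{-3}+d\tau\le R^{-2}$.

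The algorithm evaluates $\tilde B$ a total of $\tilde{\mathcal O}(\varepsilon^{-2})$ times. Each evaluation is one parallel round of $2n+1=\tilde{\mathcal O}(\varepsilon^{-3})$ evaluations of $B$. ∎

## E Proof of Theorem 4

Both parts use resisting oracles in the style of Nemirovski and Yudin [18].

**(a)** Let $x^i\in\mathbb R^{n+1}$ be the block of commodity $i$. Given $s_i\in[-1,1]^{n+1}$, put $M_i=\langle\mathbf 1,x^i\rangle$ and $\beta_i=\langle s_i,x^i\rangle$. Use the conventions $M_0=M_{n+1}=\beta_{n+1}=0$ and $\beta_0=1$. Define

$$B^i(x)=(2+M_{i-1}+2M_i+M_{i+1})\mathbf 1+(\beta_{i+1}-\beta_{i-1})s_i.$$

All coefficients are nonnegative and the constant terms are at least $1$, so $B$ is order-preserving and $1$-elastic. The quadratic form of its linear part is $\sum_{i=0}^n(M_i+M_{i+1})^2$, so $B$ is monotone.

Regard the output as query $n$. After receiving query $t$, choose $s_t\ne0$ orthogonal to block $t$ of queries $1,\dots,t$. Scale it so that $\max_js_{t,j}=\|s_t\|_\infty=1$. At query $t$ we then have $\beta_i=0$ for all $i\ge t$. The answer depends only on $s_1,\dots,s_t$, so it is consistent with all later choices.

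Let $u$ be a vertex of $\operatorname{cl}\mathcal X$ with $\beta_i(u)=1$ for $1\le i\le n$. Since $\hat x$ and $u$ have the same block sums,

$$\langle B(u),\hat x-u\rangle=1-\beta_n(\hat x)=1,\qquad\langle B(u),u\rangle=6n-3.$$

By continuity, a nearby point of $\mathcal X$ proves the claim.

**(b)** This is the standard obstruction for oracles that reveal one constraint at a time; compare [10]. For weights $\lambda_j>0$, let $B(x)=e_j/\lambda_j$, where $j$ is the first maximizer of $x_j/\lambda_j$. This is a subgradient selection of a convex function, so it is monotone.

Answer all queries as if $\lambda=\mathbf 1$. Choose $j$ with $\hat x_j\ge1/d$, and an index $j^*\ne j$ that was never returned. Setting $\lambda_{j^*}=d^2$ changes no answer. Take $u_j=2/d^2$, $u_{j^*}=1-1/d$, and all other coordinates equal to $1/d^2$. Then $u\in\mathcal X$ and $B(u)=e_j$, which proves the claim. ∎
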